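# Secure Distributed Hypothesis Testing with Local Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure distributed hypothesis testing, a server must learn the hypothesis class of a distribution, and nothing else about it, from clients that each hold one sample. The known general scheme gives one long secret key to all clients. We study how local and how short the keys can be, for disjoint compact classes over a finite domain and an unrestricted number of clients. If keys are correlated only within groups of $r$ clients, the least privacy error at a fixed correctness error $\varepsilon\in(0,1/4]$ equals, up to constant factors, the error of the best degree-$r$ polynomial approximation to the class label. We then show that three independent key bits per client, each shared with just one other client, suffice to make both errors arbitrarily small. They also give perfect privacy whenever any keys do. For perfect privacy, three is optimal: we exhibit classes that three such bits test perfectly privately, while two force a privacy error at least inverse polynomial in the number of clients. Finally, with enough clients, the three-bit scheme withstands any fixed number of non-adaptively chosen colluders, leaking arbitrarily little beyond their own samples.

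## I. Introduction

Suppose that $n$ clients observe independent samples from an unknown distribution $\mu$, and each sends one message to a server. The server must decide whether $\mu$ lies in a class $\mathcal H_0$ or in a class $\mathcal H_1$. Kurri, Narayanan, Prabhakaran and Sahasranand [1] added the requirement that the law of the messages be nearly the same for all $\mu$ in a class. They called the resulting problem secure distributed hypothesis testing (SDHT).

They proved that, without a key, two Bernoulli distributions cannot be securely tested against a third. They also showed that one secret bit common to all clients suffices to test two distributions against one, and that a common key of length polynomial in $n$ suffices for general classes. They point out two drawbacks of the general scheme: the key is long, and none of it may reach the server. As a direction for future work, they propose giving different keys to different clients and allowing some clients to collude with the server.

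We take up this direction and ask two questions. How many clients must be linked by keys? How many key bits must each client hold?

### Our Contributions

We answer the first question up to constant factors. Let $E_r$ be the least uniform error with which a polynomial of degree $r$ in $\mu$ approximates the class label. If keys are independent across groups of at most $r$ clients, the least privacy error at correctness error $\varepsilon\le1/4$ lies between $E_r/56$ and $8E_r\sqrt{\ln(1/\varepsilon)}$. The lower bound allows any number of clients and arbitrarily long keys and messages. The case $r=1$ contains the impossibility theorem of [1], extends it to arbitrary classes, and gives its correct order.

For the second question we consider independent key bits, each known to exactly two clients. Three such bits per client suffice to securely distinguish any two disjoint compact classes, with a number of clients polynomial in $1/\delta$ for privacy error $\delta$. If perfect privacy is possible with any keys at all, three bits achieve it with exponentially small correctness error.

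The last statement is false for two bits. Two bits give perfect privacy for all finite classes. However, we construct infinite classes for which three bits give $\delta=0$, whereas two bits force $\delta\ge n^{-O(1)}$. We do not determine whether two bits always allow $\delta$ to vanish at some slow rate.

Finally, for each fixed $t$, the three-bit scheme can be made to tolerate any set of $t$ colluding clients chosen in advance. Its privacy error comes arbitrarily close to the lower bound noted in [1], which is the leakage of the colluders' own samples.

### Related Work

The general scheme of [1] evaluates a test by a private simultaneous messages (PSM) protocol [2], [3]. Symmetric Boolean functions now have perfect PSM protocols with communication $n^{1+o(1)}$ [4], while majority requires $\Omega(n\log n)$ [5]. Collusion in this model was studied in [6].

Pairwise keys that cancel in a sum go back to Chaum [7], and we use that device. Kilian's randomization of group products [8] also needs only keys between neighbours, but these are elements of a group that must be large enough to carry out the computation. Related notions are additive randomized encodings [9], [10] and encodings of constant input locality [11]. To our knowledge, none of these gives secure tests for general classes with a bounded number of pairwise key bits per client. Our schemes do not evaluate a fixed function of the samples. They produce a bit whose small bias is a chosen polynomial in $\mu$.

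That the power function of a test is a polynomial is classical; see [12]. Approximate degree governs a different secrecy problem in [13]. Lemma 2 is close in spirit to Kontorovich's lower bound for the distance between product measures [14]. The network in Lemma 3 is in the style of Valiant's matching gadgets [15]. The proof of Theorem 3 uses Boolean cumulants [16], and it freezes a few linear forms, as in the lower bound of Allender and Wang for width-two branching programs [17].

### Notation

The domain $\mathcal X$ has $d\ge2$ symbols, and $d_{\rm TV}$ is total variation distance. Bits are written as signs $\pm1$. Polynomials are real and are viewed as functions on the simplex of distributions. A *bounded form* is a function $\ell(\mu)=\sum_x\ell(x)\mu(x)$ with $\ell:\mathcal X\to[-1,1]$. Since $\sum_x\mu(x)=1$, every polynomial of degree at most $r$ can be written as
$$F(\mu)=\sum_{x^r\in\mathcal X^r}c(x^r)\,\mu(x_1)\cdots\mu(x_r),\tag{1}$$
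with coefficients depending linearly on $F$.

## II. Problem Statement

Throughout, $\mathcal H_0$ and $\mathcal H_1$ are nonempty, compact and disjoint. Message laws are continuous in $\mu$, so passing to closures changes no error. If the closures meet, no test has error below $1/2$.

**Definition 1** (SDHT [1], with individual keys). Client $i\in[n]$ holds a sample $X_i$ and a key $K_i$. The samples are i.i.d. with law $\mu$. The keys have a fixed joint law on a finite set and are independent of the samples. Using private randomness, client $i$ computes from $(X_i,K_i)$ a message $Y_i$ in a finite alphabet. The server outputs $D(Y^n)\in\{0,1\}$.

Let $P^\mu$ be the law of $Y^n$. This is an *$(\varepsilon,\delta)$-scheme* if, for each $b\in\{0,1\}$ and all $\mu,\mu'\in\mathcal H_b$,
$$P^\mu[D\ne b]\le\varepsilon\qquad\text{and}\qquad d_{\rm TV}(P^\mu,P^{\mu'})\le\delta .$$

**Definition 2** (Local keys).

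- A scheme has *group size* $r$ if its clients can be partitioned into groups of at most $r$ whose key tuples are mutually independent.
- A scheme is a *$k$-bit pairwise scheme* if there is a loopless multigraph on the clients, of maximum degree at most $k$, with an independent uniform bit on each edge, such that $K_i$ consists of the bits on the edges at $i$. The designer chooses the graph.

Group size one is the keyless model. In a pairwise scheme, the connected components serve as groups.

Let $\delta_r(\varepsilon)$ be the infimum of $\delta$ over all $(\varepsilon,\delta)$-schemes of group size $r$, with any number of clients. Define
$$E_r=\min_{\deg F\le r}\ \max_{b\in\{0,1\}}\ \max_{\mu\in\mathcal H_b}|F(\mu)-b|\ \in[0,1/2].$$
The minimum exists because these polynomials form a finite-dimensional space.

## III. Main Results

Our first result determines what groups of a given size can achieve.

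**Theorem 1.** For all $r\ge1$ and $0<\varepsilon\le1/4$,
$$\frac{E_r}{56}\ \le\ \delta_r(\varepsilon)\ \le\ 8E_r\sqrt{\ln(1/\varepsilon)}.$$

For example, take $\{\mathrm{Ber}(p_0),\mathrm{Ber}(p_1)\}$ vs. $\{\mathrm{Ber}(p_2)\}$ with $p_1=(1-\theta)p_0+\theta p_2$ and $0<\theta<1$. Here $E_1=\theta/2$, so the least keyless privacy error has order $\theta$ for fixed $\varepsilon$. The Hellinger estimate in [1] gives a lower bound of order $\theta^2$ as $\theta\to0$.

**Corollary 1.**

1. Both errors can be made arbitrarily small with group size $r$ if and only if some polynomial of degree at most $r$ equals $b$ on $\mathcal H_b$ for both $b$. For $r=1$, this means that the affine hulls of the classes are disjoint.
2. If $\mathcal H_0$ has nonempty interior in the simplex, every $(1/4,\delta)$-scheme needs group size $\Omega(\log(1/\delta))$.
3. For $\{\mathrm{Ber}(p):p\le a\}$ vs. $\{\mathrm{Ber}(p):p\ge1-a\}$, with $a\in(0,1/2)$ and $\varepsilon\in(0,1/4]$ fixed,
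$$\delta_r(\varepsilon)=\Theta\!\left(r^{-1/2}\Big(\frac a{1-a}\Big)^{r/2}\right).$$

Thus the groups must grow in general. The key held by each client need not. We first consider finite classes.

**Proposition 1.** If both classes are finite, there are 2-bit pairwise $(e^{-\Omega(n)},0)$-schemes. For three distinct Bernoulli distributions against a fourth, every 1-bit pairwise $(1/4,\delta)$-scheme has $\delta$ bounded below by a positive constant independent of $n$.

A third bit removes the restriction to finite classes.

**Theorem 2.**

1. If some $(\varepsilon,0)$-scheme with $\varepsilon<1/2$ exists, with arbitrary keys, then there are 3-bit pairwise $(e^{-\Omega(n)},0)$-schemes.
2. For every pair of classes there is a constant $C$ with the following property. For all $\varepsilon,\delta\in(0,1/4]$, writing $\Gamma=\ln(1/\varepsilon)/\delta$, there is a 3-bit pairwise $(\varepsilon,\delta)$-scheme with at most $\Gamma^C$ clients and group size at most $C\ln\Gamma$.

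For fixed $\varepsilon$ and classes with nonempty interior, this group size has optimal order, by Corollary 1. The next result shows that the number three in part 1 is optimal, even if perfect privacy is relaxed to an error that is negligible in $n$.

**Theorem 3.** Let $d=15$, let $\mu_*$ be uniform, and let $\rho=1/100$. Set
$$\mathcal H_0=\{\mu:\|\mu-\mu_*\|_2\in\{\rho,2\rho\}\},\qquad \mathcal H_1=\{\mu:\|\mu-\mu_*\|_2\in\{3\rho,4\rho\}\}.$$
These classes have 3-bit pairwise $(e^{-\Omega(n)},0)$-schemes. Every 2-bit pairwise $(1/4,\delta)$-scheme for them has $\delta\ge(2n)^{-C}$, where $C$ is an absolute constant, whatever its message alphabets.

Finally, suppose that a set $\mathcal T$ of clients, chosen in advance but unknown to the designer, colludes with the server. Let $P^\mu_{\mathcal T}$ be the joint law of all messages together with the samples, keys and private randomness of $\mathcal T$. If $|\mathcal T|=t$, then $d_{\rm TV}(P^\mu_{\mathcal T},P^{\mu'}_{\mathcal T})\ge d_{\rm TV}(\mu^{\otimes t},\mu'^{\otimes t})$ for every scheme.

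**Theorem 4.** For all $t\ge1$ and $\varepsilon,\delta\in(0,1/4]$, there is a 3-bit pairwise $(\varepsilon,\delta)$-scheme such that, for all $|\mathcal T|\le t$ and all $\mu,\mu'$ in the same class,
$$d_{\rm TV}(P^\mu_{\mathcal T},P^{\mu'}_{\mathcal T})\le d_{\rm TV}(\mu^{\otimes t},\mu'^{\otimes t})+\delta .$$

## IV. Proofs

All our schemes repeat one building block.

**Definition 3.** A group of $w$ clients with messages in $\{\pm1\}$ *carries* a polynomial $F$ with *gain* $\sigma>0$ if, for every $\mu$,
$$\mathbb E\prod_{i=1}^wY_i=\sigma F(\mu),\qquad \mathbb E\prod_{i\in A}Y_i=0\quad\text{for }\emptyset\ne A\subsetneq[w].$$
Equivalently, its messages have law $2^{-w}(1+\sigma F(\mu)\,y_1\cdots y_w)$.

The gain can be lowered at will by having one client flip its message at random. The following routine lemma is proved in the Appendix.

**Lemma 1.** Suppose a group carries $F$ with gain $\sigma\le1/3$, and $|F-(2b-1)|\le\eta\le1/4$ on $\mathcal H_b$ for both $b$. For $0<\varepsilon\le1/4$, taking $\lceil4\sigma^{-2}\ln(1/\varepsilon)\rceil$ independent copies gives an $(\varepsilon,\,4\eta\sqrt{\ln(1/\varepsilon)})$-scheme.

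### Proof of Theorem 1

We need a lower bound on total variation that is linear in a shift of the mean.

**Lemma 2.** Let $P=\prod_gP_g$ and $Q=\prod_gQ_g$. Let $\psi_g$ be real functions with $|\psi_g|\le1$ and $\sum_g\mathbb E_{P_g}\psi_g^2\le1$. Put $\Delta=\sum_g|\mathbb E_{Q_g}\psi_g-\mathbb E_{P_g}\psi_g|$. Then
$$d_{\rm TV}(P,Q)\ge\min\{2/5,\ \Delta/14\}.$$

*Proof.* Let $\phi_g=\pm(\psi_g-\mathbb E_{P_g}\psi_g)/4$, with the sign chosen so that $\mathbb E_{Q_g}\phi_g\ge0$. Then $|\phi_g|\le1/2$ and $\sum_g\mathbb E_{P_g}\phi_g^2\le1/16$. Define
$$z_g=\sqrt{1-\phi_g^2}+i\phi_g .$$
This has modulus one and argument in $[-\pi/6,\pi/6]$.

Under $P_g$, the mean of $z_g$ is real and at least $1-\mathbb E_{P_g}\phi_g^2$. Under $Q_g$, its mean has an argument $\alpha_g\in[0,\pi/6]$, and $\alpha_g\ge\sin\alpha_g\ge\mathbb E_{Q_g}\phi_g$. Hence $\sum_g\alpha_g\ge\Delta/4$.

Take a set $A$ of indices with $\alpha:=\sum_{g\in A}\alpha_g\le\pi/2$. The function $\prod_{g\in A}z_g$ has modulus one. Its $P$-mean is real and at least $15/16$, and its $Q$-mean has argument $\alpha$. Therefore
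$$2d_{\rm TV}(P,Q)\ge\tfrac{15}{16}\sin\alpha .$$
If $\sum_g\alpha_g\le\pi/2$, take all indices and use $\sin\alpha\ge2\alpha/\pi$ to get $d_{\rm TV}\ge\Delta/14$. Otherwise some $A$ has $\alpha\in[\pi/3,\pi/2]$, which gives $d_{\rm TV}\ge2/5$. ∎

*Lower bound.* In a scheme of group size $r$ we have $P^\mu=\prod_gP_g^\mu$, where each $P_g^\mu(y)$ is a polynomial of degree at most $r$ in $\mu$. Fix $\mu_b\in\mathcal H_b$ and write $P_g^b=P_g^{\mu_b}$. With $0/0=0$, put
$$\psi_g=\frac{P_g^1-P_g^0}{P_g^1+P_g^0},\qquad V=\sum_g\sum_y\frac{(P_g^1(y)-P_g^0(y))^2}{P_g^1(y)+P_g^0(y)} .$$
Then $|\psi_g|\le1$ and $\sum_g\mathbb E_{P_g^b}\psi_g^2\le V$ for both $b$.

The squared Hellinger distance $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ is subadditive over products and is at least $d_{\rm TV}(P,Q)^2$. Correctness therefore gives
$$V\ge\sum_gH^2(P_g^0,P_g^1)\ge d_{\rm TV}(P^{\mu_0},P^{\mu_1})^2\ge1/4 .$$

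The polynomial $F(\mu)=\sum_g\mathbb E_{P_g^\mu}\psi_g$ has degree at most $r$, and $F(\mu_1)-F(\mu_0)=V$. Apply the definition of $E_r$ to $(F-F(\mu_0))/V$. We obtain $b$ and $\mu\in\mathcal H_b$ with
$$|F(\mu)-F(\mu_b)|\ge E_rV .$$
Now apply Lemma 2 to $P^{\mu_b}$, $P^\mu$ and the functions $\psi_g/\max\{1,\sqrt V\}$. Here $\Delta\ge E_r\min\{V,\sqrt V\}\ge E_r/4$. Thus $\delta\ge E_r/56$.

*Upper bound.* If $E_r>1/8$, the bound exceeds one, and sufficiently many clients may simply send their samples. Otherwise choose $F$ of degree at most $r$ within $2E_r$ of $2b-1$ on $\mathcal H_b$, and write it as in (1).

Give a group of $r$ clients a uniform $x^r\in\mathcal X^r$ and independent uniform signs $S_1,\dots,S_{r-1}$. Put $S_0=S_r=1$. Client $i$ sends a sign with conditional mean $S_{i-1}S_i\mathbf 1\{X_i=x_i\}$, except that client 1 multiplies this mean by $c(x^r)/\max|c|$.

A product over a nonempty proper set of clients contains some $S_i$, $0<i<r$, exactly once, so its mean is zero. The full product has mean $d^{-r}F(\mu)/\max|c|$. The group thus carries $F$, and Lemma 1 applies with $\eta=2E_r$. ∎

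Corollary 1 is proved in the Appendix.

### Proof of Proposition 1

Choose a linear function $\lambda$ taking distinct values $t_1,\dots,t_w$ on $\mathcal H_0\cup\mathcal H_1$. Let $Q_0$ have degree less than $w$ and satisfy $Q_0(\lambda(\mu))=2b-1$ on $\mathcal H_b$. For large $M$, the polynomial
$$Q(t)=Q_0(t)+M\prod_{j=1}^w(t-t_j)$$
has $w$ real roots, since simple real roots persist under small real perturbations. Hence $Q(\lambda(\mu))$ is a positive multiple of a product $\ell_1\cdots\ell_w$ of bounded forms, and it equals $2b-1$ on $\mathcal H_b$.

Place $w$ clients on a path with edge keys $S_1,\dots,S_{w-1}$, and put $S_0=S_w=1$. Client $i$ sends a sign with conditional mean $S_{i-1}S_i\ell_i(X_i)$. As above, the group carries $Q\circ\lambda$. Apply Lemma 1 with $\eta=0$; any leftover clients send a constant.

A 1-bit pairwise scheme has group size two. A quadratic in $p$ that vanishes at three points vanishes everywhere, so $E_2>0$ in the second statement, and Theorem 1 applies. ∎

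### Proof of Theorem 2

A path multiplies linear forms. The main step is to add such products without exposing the individual summands.

**Lemma 3.** Let $F=F_1\cdots F_h$, where each $F_i$ is a sum of $m\ge2$ products of $r\ge1$ bounded forms. Then $F$ is carried, with gain at least $48^{-hmr}$, by a group of at most $8hmr$ clients with at most three pairwise key bits each.

*Proof.* First let $h=1$ and $F=\sum_{j=1}^m\prod_{k=1}^r\ell_{jk}$. The graph has three parts.

- There is a *worker* $(j,k)$ for each form $\ell_{jk}$. We call $j$ its row.
- For each $j=1,\dots,m-1$ there is a *ring*: an oriented cycle in which $2r$ *guards* alternate with $2r$ *taps*. The taps of ring $j$ are joined by *outer* edges, one to one, to the $2r$ workers in rows $j$ and $j+1$.
- There is a path of *spine* clients. These are joined, one to one, to all the guards and workers.

The maximum degree is three, and there are at most $8mr$ clients. Each client sends a sign with the following conditional mean.

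| Client | Conditional mean |
|---|---|
| spine client | the product of all its keys |
| guard | $S(L+R)/2$ |
| tap | $(L+RO)/2$ |
| worker $(j,k)$, $1<j<m$ | $S\,(1+\ell_{jk}(X)\,O_++O_-O_+)/3$ |
| worker $(1,k)$ | $S\,(1+\ell_{1k}(X)\,O_+)/3$ |
| worker $(m,k)$ | $S\,(\ell_{mk}(X)+O_-)/3$ |

Here $X$ is the client's sample and $S$ is the key it shares with a spine client. The keys $L,R$ lie on its left and right ring edges, and $O$ is a tap's outer key. For a worker in row $j$, the keys $O_-,O_+$ lead to rings $j-1$ and $j$.

Let $A$ be a nonempty set of clients. To compute $\mathbb E\prod_{i\in A}Y_i$, multiply the conditional means and expand. In each term, every client in $A$ selects one of its monomials, and hence a nonempty set of its keys. The term survives averaging only if every key is selected by both of its holders or by neither. Consider a surviving term.

A spine client in $A$ selects all its keys, and a guard or worker in $A$ always selects $S$. Since the spine is connected, $A$ contains either all the spine clients, guards and workers, or none of them. In the latter case $A$ contains a tap, which selects a key shared with an absent guard. So the former case holds.

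In each ring, the $2r$ guards select $2r$ distinct ring keys. Each of these must also be selected by its tap, and a tap selects at most one ring key. Thus all taps belong to $A$. This proves that the moments of all nonempty proper subsets vanish.

Now let $A$ contain every client. The selected edges of ring $j$ form one of the two perfect matchings of that cycle. Either all its taps select $L$, in which case we put $z_j=0$, or all select $RO$, in which case we put $z_j=1$. Put also $z_0=0$ and $z_m=1$. Worker $(j,k)$ then contributes
$$\begin{cases}1/3,&z_{j-1}=z_j,\\ \ell_{jk}(\mu)/3,&(z_{j-1},z_j)=(0,1),\\ 0,&(z_{j-1},z_j)=(1,0).\end{cases}$$
Only sequences $z$ that change from 0 to 1 at a single row survive. Summing over that row gives
$$\mathbb E\prod_iY_i=3^{-mr}\,2^{-4r(m-1)}\sum_{j=1}^m\prod_{k=1}^r\ell_{jk}(\mu).$$
The gain is at least $48^{-mr}$.

For general $h$, build workers and rings for each $F_i$ separately, and attach them all to one spine. The same argument eliminates proper subsets, and the full moment factors over $i$. ∎

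*Part 1.* In the given scheme, $P^\mu[D=1]$ is a polynomial in $\mu$. It is constant on each class by perfect privacy, and the two constants differ because $\varepsilon<1/2$. After shifting and scaling, we get a polynomial equal to $2b-1$ on $\mathcal H_b$. By (1), it is a positive multiple of a sum of products of bounded forms. Apply Lemma 3 with $h=1$, and then Lemma 1 with $\eta=0$.

*Part 2.* By the Stone–Weierstrass theorem, there is a polynomial $G$ with values in $[-1,-1/2]$ on $\mathcal H_0$ and in $[1/2,1]$ on $\mathcal H_1$. All constants below depend only on $G$ and $d$.

For odd $k$, let $Q_k(t)$ be the expected majority of $k$ independent signs of mean $t$. This is a polynomial of degree at most $k$. By Hoeffding's inequality,
$$|Q_k(G(\mu))-(2b-1)|\le\eta:=2e^{-k/8}\qquad(\mu\in\mathcal H_b).$$
For complex $t$ with $|t|=1$, we have $|Q_k(t)|\le\big(\tfrac{|1+t|+|1-t|}2\big)^k\le2^{k/2}$. Factor $Q_k$ over its roots as
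$$Q_k(t)=M\prod_\zeta\frac{t-\zeta}{\max\{1,|\zeta|\}} .$$
Jensen's formula gives $|M|\le2^{k/2}$. Pairing conjugate roots, we obtain $Q_k=Mq_1\cdots q_h$ with $h\le k$, where each $q_i$ is real, has degree at most two, and has coefficients of modulus at most two. We may take $M>0$.

By (1), there are constants $C_1,m,r$ such that each $q_i(G)/C_1$ is a sum of $m$ products of $r$ bounded forms. Lemma 3 shows that $O(k)$ clients carry $Q_k(G)$ with gain at least $e^{-O(k)}$.

Choose $k=O(\ln\Gamma)$ with $\eta\le1/(4\Gamma)$. Lemma 1 gives an $(\varepsilon,\delta)$-scheme with $e^{O(k)}\ln(1/\varepsilon)\le\Gamma^{O(1)}$ clients. ∎

### Proof of Theorem 3

All four spheres lie inside the simplex. A cubic polynomial in $\|\mu-\mu_*\|_2^2$ equals $2b-1$ on $\mathcal H_b$, so Lemmas 3 and 1 give the three-bit scheme.

For the lower bound, we express the message law through products of real linear forms. Such a product cannot be nearly constant on each class unless it is nearly constant on their union.

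Put $\mathcal H=\mathcal H_0\cup\mathcal H_1$. For a polynomial $F$, define
$$\|F\|=\max_{\mathcal H}|F|,\qquad \omega(F)=\max_b\max_{\mu,\mu'\in\mathcal H_b}|F(\mu)-F(\mu')|,\qquad \bar\omega(F)=\max_{\mu,\mu'\in\mathcal H}|F(\mu)-F(\mu')|.$$
Let $B$ be the ball of radius $\rho/2$ about $\mu_*$ in the simplex. A *plane* means a two-dimensional affine subspace of the 14-dimensional affine hull of the simplex.

**Lemma 4.** There is an absolute constant $C_0$ with the following property. If the restriction of a polynomial $G$ to some plane meeting $B$ is a product of any number of real affine functions, then $\bar\omega(G)\le C_0\,\omega(G)$.

**Lemma 5.** For any finite family $(F_y)$ of polynomials of degree at most $n$, and any nonempty compact subset $A$ of this simplex,
$$\sum_y\max_{\mu\in A}|F_y(\mu)|\le(n+1)^{14}\max_{\mu\in A}\sum_y|F_y(\mu)| .$$

Both lemmas are proved in the Appendix. For $G$ as in Lemma 4 and any polynomial $F$, the triangle inequality gives
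$$\bar\omega(F)\le C_0\,\omega(F)+(C_0+1)\,\bar\omega(F-G).\tag{2}$$

We write $x\lesssim x'$ if $x\le(2n)^Cx'$ for an absolute constant $C$. For a family of polynomials indexed by messages, $\|\cdot\|$, $\omega$ and $\bar\omega$ denote sums over its members. By Lemma 5, applied to the members or to their differences from a fixed point, the maximum over distributions can be moved outside these sums at the cost of $\lesssim$.

**Step 1: Reduction to cycles.** Every component of the key graph is a path or a cycle. We close a path, or an isolated client, into a cycle by adding a dummy client with a constant message and two ignored keys. We will prove that the message law $P$ of each cycle satisfies
$$\bar\omega(P)\lesssim\sqrt\delta .\tag{3}$$
There are at most $n$ components, and they are independent. So (3) implies $1/2\le d_{\rm TV}(P^{\mu_0},P^{\mu_1})\lesssim\sqrt\delta$ for $\mu_b\in\mathcal H_b$, which proves the theorem.

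Consider a cycle of length $w\ge2$, in which client $k\in\mathbb Z_w$ holds $S_{k-1}$ and $S_k$. Expand
$$\Pr[Y_k=y_k\mid S_{k-1},S_k]=a_k+v_kS_{k-1}+u_kS_k+m_kS_{k-1}S_k .$$
Each of $a_k,u_k,v_k,m_k$ is a family, indexed by $y_k$, of real linear forms in $\mu$. At each $\mu$ it has $\ell_1$ norm at most one, being a signed average of four probability vectors. A product of families belonging to different clients is indexed by the tuple of their messages, so $\ell_1$ norms multiply.

**Step 2: Arcs.** An *arc* $I=[i,j]$ is a nonempty set of fewer than $w$ consecutive clients. Let $P_I$ be the law of its messages, and put
$$\kappa_I=a_i\quad(i=j),\qquad\qquad\kappa_I=u_i\,m_{i+1}\cdots m_{j-1}\,v_j\quad(i\ne j).$$
Averaging over the keys shows that $P_I$ is the sum of $\kappa_{I_1}\cdots\kappa_{I_s}$ over all ways of splitting $I$ into consecutive arcs $I_1,\dots,I_s$.

Number the clients of $I$ as $1,\dots,l$, and fix their messages. Define upper triangular matrices $\mathsf K,\mathsf P$, indexed by $0,\dots,l$, by
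$$\mathsf K_{ij}=\kappa_{[i+1,j]},\quad\mathsf P_{ij}=P_{[i+1,j]}\quad(i<j),\qquad\mathsf K_{ii}=0,\quad\mathsf P_{ii}=1 .$$
The splitting formula says that $\mathsf P=(1-\mathsf K)^{-1}$. Using primes for values at $\mu'$, we get
$$\mathsf K-\mathsf K'=(1-\mathsf K)(\mathsf P-\mathsf P')(1-\mathsf K'),\qquad\mathsf P-\mathsf P'=\mathsf P(\mathsf K-\mathsf K')\mathsf P'.\tag{4}$$

The $(0,l)$ entry of each right side is a sum of at most $w^2$ products, whose factors belong to disjoint sets of clients. Sum its absolute value over the messages. By privacy, the first identity gives $\omega(\kappa_I)\lesssim\delta$. Every member of $\kappa_I$ is a product of real linear forms, so Lemma 4 applies. Together with the second identity, this gives
$$\bar\omega(\kappa_I)\lesssim\delta,\qquad\bar\omega(P_I)\lesssim\delta\qquad\text{for every arc }I.$$
Also $\|\kappa_I\|,\|P_I\|\lesssim1$. The inequality $\bar\omega(FG)\le\bar\omega(F)\|G\|+\|F\|\bar\omega(G)$ now yields, for the complementary arc $I^c$,
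$$\bar\omega(\kappa_IP_{I^c})\lesssim\delta,\qquad\bar\omega(\kappa_I\kappa_{I^c})\lesssim\delta .\tag{5}$$

**Step 3: The whole cycle.** Expand $P$ according to the set of keys selected by neither holder. The terms in which this set is empty, or is $\{S_j\}$, are respectively
$$T_*=\prod_km_k,\qquad T_j=v_ju_{j+1}\prod_{k\ne j,j+1}m_k .$$
Every other term splits the cycle into at least two arcs. Grouping these terms by the arc containing client 1 gives
$$P=Z+\sum_{I\ni1}\kappa_IP_{I^c},\qquad\text{where }Z=T_*+\sum_jT_j .$$
By privacy and (5), $\omega(Z)\lesssim\delta$. It remains to prove $\bar\omega(Z)\lesssim\sqrt\delta$.

Fix a message tuple $y$. Until we sum over $y$ again, each symbol denotes the corresponding single polynomial. Through any point there is a plane on which any twelve prescribed linear forms are constant.

If $w\le4$, choose a plane through $\mu_*$ on which all $u_k,v_k,m_k$ are constant. Then $Z$ is constant on it, so $\bar\omega(Z)\le C_0\omega(Z)$, and summing over $y$ finishes the proof. Assume now that $w\ge5$, and let $\tau>0$.

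*(a) Case $|v_ju_{j+1}|>\tau|m_jm_{j+1}|$ at some $\nu\in B$, for some $j$.* Let $\lambda$ be the value of $m_jm_{j+1}/(v_ju_{j+1})$ at $\nu$, so that $|\lambda|<1/\tau$. Choose a plane through $\nu$ on which $u_k,v_k,m_k$ are constant for $k\in J=\{j-1,j,j+1,j+2\}$. On this plane,
$$T_i=\lambda\,\kappa_{[j+1,i]}\,\kappa_{[i+1,j]}\qquad\text{for }i\notin\{j-1,j,j+1\}.$$
The remaining sum $T_*+T_{j-1}+T_j+T_{j+1}$ is, on this plane, a constant times $\prod_{k\notin J}m_k$. So (2) applies with
$$G=Z-\lambda\sum_{i\notin\{j-1,j,j+1\}}\kappa_{[j+1,i]}\kappa_{[i+1,j]},$$
and gives
$$\bar\omega(Z)\le C_0\,\omega(Z)+\frac{C_0+1}{\tau}\sum_I\bar\omega(\kappa_I\kappa_{I^c}).\tag{6}$$

*(b) Case $|v_ju_{j+1}|\le\tau|m_jm_{j+1}|$ throughout $B$, for every $j$.* For quadratics, the maximum modulus on $\mathcal H$ is at most an absolute constant $C_2$ times that on $B$, by finite dimensionality. Since $B$ lies in the convex hull of $\mathcal H$, we get $\|v_ju_{j+1}\|\le C_2\tau\|m_j\|\|m_{j+1}\|$. Applying (2) with $G=T_*$ gives
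$$\bar\omega(Z)\le C_0\,\omega(Z)+2(C_0+1)C_2\,\tau\sum_j\|m_j\|\,\|m_{j+1}\|\,\Big\|\prod_{k\ne j,j+1}m_k\Big\| .\tag{7}$$

Now sum (6) or (7), as appropriate, over $y$. The three norms in (7) belong to disjoint sets of clients, and each sums to $\lesssim1$ by Lemma 5. Using (5), we obtain for the whole family
$$\bar\omega(Z)\lesssim\delta+\delta/\tau+\tau .$$
Take $\tau=\sqrt\delta$, or let $\tau\to0$ if $\delta=0$. This proves (3). ∎

### Proof of Theorem 4

Take the group constructed in part 2 of Theorem 2 for errors $(\varepsilon,\delta/2)$, and let $w$ be its size. Fix $x_0\in\mathcal X$ and put $\gamma=\delta/(2tw)$.

Each client now privately keeps its sample with probability $\gamma$ and otherwise replaces it by $x_0$. In place of its form $\ell$, a worker uses
$$\tilde\ell(x)=\tfrac12\big(\ell(x)-(1-\gamma)\ell(x_0)\big)\in[-1,1].$$
On the modified sample, $\tilde\ell$ has mean $\gamma\ell(\mu)/2$. Every product in Lemma 3 has exactly $r$ forms. The same $w$ clients therefore carry the same polynomial, with the gain multiplied by $(\gamma/2)^{hr}$. With more copies, Lemma 1 again gives an $(\varepsilon,\delta/2)$-scheme.

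Fix $\mathcal T$, and fix $\mu,\mu'$ in the same class. The groups disjoint from $\mathcal T$ are independent of the rest of the server's view, and they contribute at most $\delta/2$ to the distance.

The other groups contain at most $tw$ honest clients. With probability at least $1-tw\gamma=1-\delta/2$, all of these replace their samples. This event depends only on their private coins. Conditioned on it, the view of these groups is generated from the samples of $\mathcal T$ by a channel that does not depend on $\mu$. These groups thus contribute at most $d_{\rm TV}(\mu^{\otimes t},\mu'^{\otimes t})+\delta/2$. ∎

## V. Discussion and Future Work

Short pairwise keys have a cost in our general construction. It uses $\delta^{-O(1)}$ clients for fixed $\varepsilon$, and more in Theorem 4, whereas a long common key needs only $O(\log(1/\delta))$. We do not know whether a bounded number of pairwise key bits per client can give negligible privacy error for two classes with nonempty interior.

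Theorem 3 settles the threshold for perfect privacy with pairwise keys. It does not exclude two-bit schemes whose privacy error vanishes polynomially or more slowly. If one asks only for vanishing errors, Proposition 1 and Theorem 2 show that the least number of bits sufficient for all classes is two or three. Theorem 3 also leaves open what two key bits per client can do when a bit may be shared by more than two clients.

## Appendix

### Proof of Lemma 1

Put $L=\ln(1/\varepsilon)>1$ and $N=\lceil4L/\sigma^2\rceil$, so that $4L\le N\sigma^2\le5L$. The server multiplies the messages within each group and takes the majority of the $N$ products. Under $\mathcal H_b$, the mean of each product has sign $2b-1$ and modulus at least $3\sigma/4$. By Hoeffding's inequality, the error is at most $e^{-9N\sigma^2/32}\le\varepsilon$.

Given their product, the messages of a group have a law independent of $\mu$. For two distributions in one class, the means $s,s'$ of the product satisfy $|s-s'|\le2\sigma\eta$ and $|s'|\le1/2$. The relative entropy per group is at most the $\chi^2$ divergence, which is
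$$\frac{(s-s')^2}{1-s'^2}\le\frac{16}3\sigma^2\eta^2 .$$
Pinsker's inequality bounds the privacy error by $\sqrt{8N\sigma^2\eta^2/3}\le4\eta\sqrt L$. ∎

### Proof of Corollary 1

For part 1, Theorem 1 shows that both errors can be made arbitrarily small exactly when $E_r=0$. An affine function that is constant on a set is constant on its affine hull. Conversely, two disjoint affine subspaces lie in distinct parallel hyperplanes. This gives the statement for $r=1$.

For part 2, take the line through some $\mu_1\in\mathcal H_1$ and an interior point of $\mathcal H_0$. An optimal polynomial $F$ satisfies $|F|\le E_r$ on a fixed segment of this line. Chebyshev's bound on the growth of a polynomial outside a segment gives $1/2\le F(\mu_1)\le C^rE_r$, with $C$ depending only on the classes. Now apply Theorem 1.

For part 3, let $L_m(s)$ be the least uniform error in approximating the sign function on $[-1,-s]\cup[s,1]$ by a polynomial of degree at most $2m+1$. Eremenko and Yuditskii [18] proved that, for $0<s<1$, the sequence
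$$\sqrt m\,\Big(\frac{1+s}{1-s}\Big)^mL_m(s)$$
has a finite positive limit. The substitution $x=2p-1$ gives $E_{2m+1}=L_m(1-2a)/2$. The claim follows from Theorem 1 and the monotonicity of $E_r$ in $r$. ∎

### Proof of Lemma 4

Measure lengths in units of $\rho$. The plane lies at a distance $\beta\le1/2$ from $\mu_*$. It cuts the spheres in four concentric circles of radii $\sqrt{j^2-\beta^2}$, $j=1,\dots,4$. Let $\xi\in\mathbb R^2$ be an orthonormal coordinate about their centre. Let $M$ be the maximum of $|G|$ on these circles, and let $\eta_0$ be a small absolute constant.

If $\omega(G)\ge\eta_0M$, the claim follows from $\bar\omega(G)\le2M+2\omega(G)$.

Otherwise, rescale $G$ so that $M=1$ and $G=1$ somewhere on the circles. Put $\eta=\omega(G)<\eta_0$. Then $1-\eta\le G\le1$ on the two circles belonging to one class. Their radii $R<R'$ satisfy $R'^2-R^2\ge3$.

No affine factor of $G$ vanishes in the closed disc of radius $R'$, because its zero set would then meet the boundary circle. Thus
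$$G(\xi)=G(0)\prod_k(1+c_k\cdot\xi),\qquad G(0)>0,\quad|c_k|R'<1 .$$
The mean of $\ln(1+c\cdot\xi)$ over a circle of radius $s<1/|c|$ is
$$-\sum_{j\ge1}\frac1{2j}\binom{2j}j4^{-j}(|c|s)^{2j}.$$
All terms have the same sign, and the first is $-|c|^2s^2/4$. Comparing the means of $\ln G$ on the two circles gives
$$\tfrac14(R'^2-R^2)\sum_k|c_k|^2\le-\ln(1-\eta)\le2\eta .$$
Hence $\sum_k|c_k|^2\le3\eta$. For small $\eta_0$, Taylor expansion now gives, uniformly for $|\xi|\le4$,
$$\ln G(\xi)=\ln G(0)+\Big(\sum_kc_k\Big)\cdot\xi+O(\eta),$$
with an absolute implied constant. Comparing antipodal points of the circle of radius $R'$ shows that $|\sum_kc_k|=O(\eta)$. Therefore $G=1+O(\eta)$ on all four circles.

Every value of $G$ on $\mathcal H$ is within $\eta$ of a value on these circles, so $\bar\omega(G)=O(\eta)$. ∎

### Proof of Lemma 5

We use the classical Fekete points. The restrictions to $A$ of polynomials of degree at most $n$ form a space of some dimension $N\le(n+1)^{14}$. Fix a basis, and choose $\nu_1,\dots,\nu_N\in A$ to maximize the absolute determinant of its evaluation matrix. By Cramer's rule, the Lagrange functions for these points have modulus at most one on $A$. Hence
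$$\max_A|F_y|\le\sum_{j=1}^N|F_y(\nu_j)| .$$
Summing over $y$ proves the lemma. ∎
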